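# A Short Proof of Feedback Efficiency for Online Fine-Tuning of Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be fine-tuned against an unknown reward by alternating reward queries with KL-regularized control. Uehara et al. (2024a) proved a regret guarantee for one such method, SEIKO, from an explicit formula for its iterates. Their complete proof solves a Hamilton–Jacobi–Bellman (HJB) equation with two reference drifts, applies the Feynman–Kac formula, and runs an induction on diffusion bridges. We prove both the formula and the regret guarantee without these steps. The two KL penalties merge into one, whose minimizer is an exponential tilt of the pre-trained model. The drift of a tilt is a limit of predicted increments, so it depends only on the current state. The regret bound is then the be-the-leader inequality. The constant and the failure probability are unchanged, and nothing is assumed to be smooth.

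## 1 Introduction

Reward feedback for a generative model may require a laboratory experiment or a human rating, so fine-tuning should use few queries. SEIKO (Uehara et al., 2024a) fits an optimistic reward estimate in each round. It then updates the drift and initial distribution of a diffusion model, under KL penalties toward the pre-trained model and the previous iterate. The main guarantee bounds the regret by twice the average uncertainty of the reward estimates.

The main obstacle in the analysis is the class being optimized over. Maximizing a KL-regularized reward over all path distributions is easy, but SEIKO may only use drifts of the form $f(t,x_t)$. Uehara et al. note that the short argument in their Appendix B.2 leaves this point open, and they settle it in Appendix C by computing the optimal drift. The issue cannot be skipped: with one round and a known reward, the regret bound already says that such a drift reaches the best value over all distributions.

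We show that the optimal drift depends only on $(t,x_t)$ without computing it. This replaces each stage of the original proof by a few lines.

| Step | Uehara et al. (2024a) | This paper |
|---|---|---|
| The optimal drift is a function of $(t,x_t)$ | HJB equation, exponential substitution, Feynman–Kac formula under an averaged drift | Bayes' rule and Lebesgue differentiation |
| Law of the iterates | Induction on bridges, changes of measure among four diffusions, separate optimization of the initial distribution | One identity between log-densities |
| Regret | Three-point KL identity, then telescoping of weighted divergences from the comparator | Each iterate maximizes the cumulative objective |

Our contribution is this proof, given in Appendix A. The theorems are due to Uehara et al., and the individual ingredients are classical. Like the original proof, ours uses Girsanov's theorem, which supplies an adapted drift but says nothing about its dependence on the current state.

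## 2 Related Works

**Fine-tuning diffusion models.** For a single KL penalty, Uehara et al. (2024b) identify the optimum as an exponential tilt. Tang (2024) gives a rigorous version, assuming a smooth solution of the HJB equation. Recent accounts use the Gibbs variational principle on path space (Bergmeister et al., 2026, Appendix A.1), as we do. The feedback drift is usually obtained from Doob's transform, by differentiating a solution of the backward equation (e.g., Dandapanthula and Boffi, 2026, Appendix A.3). In contrast, our proof has no value function, PDE or spatial derivative, so it needs no regularity theory.

**Transforms of Markov processes.** Recovering a drift from conditional increments is an idea of Nelson (1967), used under a finite entropy condition by Föllmer (1986). The closest work to our Lemma 1 is Léonard (2011). He uses these stochastic derivatives to compute the generator of a generalized $h$-transform, and expresses its drift as an extended gradient (his Theorem 5.4). The conclusion of Lemma 1 is therefore not new, and its two steps have counterparts in his Propositions 4.2 and 2.8. SEIKO needs only those two steps, which we prove directly, and none of the generator calculus.

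**Online learning.** The be-the-leader argument is standard (Kalai and Vempala, 2005). So are the links between proximal updates, dual averaging and following the leader (Xiao, 2010; McMahan, 2011). For a fixed reward, Zhu et al. (2026, Appendix E) describe how tilts accumulate under a moving reference model. Zhao et al. (2025) and Pedramfar and Ravanbakhsh (2026) obtain logarithmic cumulative regret at fixed temperature by sampling from the Gibbs distribution of the current optimistic estimate. Their algorithms have no penalty toward the previous iterate, so those results do not cover SEIKO.

## 3 Preliminaries

**Bandits.** The design space is $\mathcal X=\mathbb R^d$, and $r:\mathcal X\to[0,1]$ is an unknown reward. A query at $x$ returns a noisy value of $r(x)$. All functions are Borel.

**Diffusion Models.** Fix $\sigma:[0,T]\to(0,\infty)$ with $\int_0^T\sigma^2\,dt<\infty$. A *model* consists of a drift $f$, an initial distribution $\nu$, and the law $\mathbb Q$ on $C([0,T],\mathcal X)$ of a weak solution of
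$$
dx_t=f(t,x_t)\,dt+\sigma(t)\,dw_t,\qquad x_0\sim\nu .
$$
We often name a model by its law. The pre-trained model has drift $f^{\rm pre}$, initial distribution $\nu^{\rm pre}$, law $\mathbb P$ and terminal distribution $p^{\rm pre}$. The feasible space $\mathcal X_{\rm pre}$ satisfies $p^{\rm pre}(\mathcal X_{\rm pre})=1$.

As is implicit in Uehara et al. (2024a), the pre-trained equation is well posed: from each starting time and point it has a weak solution, unique in law. It is standard that these laws then depend measurably on the starting time and point, that every initial distribution has a unique solution law, and that $\mathbb P$ is Markov (Kallenberg, 2002, Chapter 21).

**Notation.** Let $\mathcal F_t$ be generated by $(x_s)_{s\le t}$. For $\psi:\mathcal X\to\mathbb R$ with $Z_\psi:=\mathbb E_{p^{\rm pre}}[e^{\psi}]<\infty$, the *tilt* $\mathbb P_\psi$ is defined by
$$
d\mathbb P_\psi=Z_\psi^{-1}e^{\psi(x_T)}\,d\mathbb P .
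$$
The control cost between two models $(f,\nu,\mathbb Q)$ and $(f',\nu',\mathbb Q')$ is
$$
D(\mathbb Q\|\mathbb Q'):=\mathrm{KL}(\nu\|\nu')+\mathbb E_{\mathbb Q}\int_0^T\frac{\|(f-f')(t,x_t)\|^2}{2\sigma^2(t)}\,dt .
$$

## 4 Algorithm

We recall SEIKO. Fix $\alpha>0$ and $\beta_1,\dots,\beta_K\ge0$, where $\beta_i$ is the weight used in round $i$. Write $\mathbb P^{(i)}$ for the model after round $i$ and $p^{(i)}$ for its terminal distribution, with $\mathbb P^{(0)}=\mathbb P$.

### 4.1 Data Collection and Reward Model Update

Round $i$ queries the reward at a sample from $p^{(i-1)}$. It then fits an estimate $\hat r^{(i)}$ and a bounded bonus $\hat g^{(i)}\ge0$ to all the feedback so far. We write $h_i:=\hat r^{(i)}+\hat g^{(i)}$.

**Definition 1 (Uncertainty oracle).** The bonus $\hat g^{(i)}$ is an uncertainty oracle if, with probability at least $1-\delta$, we have $|\hat r^{(i)}-r|\le\hat g^{(i)}$ throughout $\mathcal X_{\rm pre}$.

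### 4.2 Diffusion Model Update

The new model $\mathbb P^{(i)}$ maximizes
$$
\Phi_i(\mathbb Q):=\mathbb E_{\mathbb Q}[h_i(x_T)]-\alpha\,D(\mathbb Q\|\mathbb P)-\beta_i\,D(\mathbb Q\|\mathbb P^{(i-1)})\tag{1}
$$
over all models for which these terms are finite. The last term is omitted if $\beta_i=0$. Both the drift and the initial distribution are optimized.

To describe the solution, define
$$
\psi_0:=0,\qquad(\alpha+\beta_i)\,\psi_i:=h_i+\beta_i\psi_{i-1}.\tag{2}
$$

**Theorem 1 (Explicit form of fine-tuned distributions).** *Suppose that for every $i\le K$,*
$$
\mathbb E_{p^{\rm pre}}\big[(1+|\psi_i|+\beta_i|\psi_{i-1}|)\,e^{\psi_i}\big]<\infty .\tag{3}
$$
*Then (1) has a maximizer, and every maximizer has law $\mathbb P^{(i)}=\mathbb P_{\psi_i}$. In particular, $\mathbb P^{(i)}$ and $\mathbb P$ have the same conditional law given $x_T$, and*
$$
p^{(i)}\propto\exp\Big(\frac{h_i}{\alpha+\beta_i}\Big)\,\big(p^{(i-1)}\big)^{\frac{\beta_i}{\alpha+\beta_i}}\big(p^{\rm pre}\big)^{\frac{\alpha}{\alpha+\beta_i}} .\tag{4}
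$$
*The same formula holds for the path laws. Moreover, $p^{(i)}$ is the unique maximizer of*
$$
p\mapsto\mathbb E_p[h_i]-\alpha\,\mathrm{KL}(p\|p^{\rm pre})-\beta_i\,\mathrm{KL}(p\|p^{(i-1)}).\tag{5}
$$

This covers Theorem 1 of Uehara et al. (2024a) and its formal version in their Appendix C. Their display of (5) has $r$ where $h_i$ is meant.

Condition (3) only makes the statement meaningful. It says that the claimed optimum can be normalized and that the terms of the objective are finite there. It holds whenever the $h_i$ are bounded on $\mathcal X_{\rm pre}$, and it is automatic on the event of Theorem 2.

## 5 Regret Guarantees

The value of a distribution $p$ on $\mathcal X$ is
$$
J_\alpha(p):=\mathbb E_p[r]-\alpha\,\mathrm{KL}(p\|p^{\rm pre}).
$$

**Theorem 2 (Regret guarantee).** *Let each $\hat g^{(i)}$ be an uncertainty oracle, and take $\beta_i=\alpha(i-1)$. With probability at least $1-\delta K$, every distribution $\pi$ on $\mathcal X$ satisfies*
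$$
J_\alpha(\pi)-\frac1K\sum_{i=1}^KJ_\alpha(p^{(i)})\le\frac2K\sum_{i=1}^K\mathbb E_{p^{(i)}}\big[\hat g^{(i)}\big].
$$

This is Theorem 2 of Uehara et al. (2024a), with the schedule indexed as in their proof. Recursion (2) explains the schedule: it makes $\alpha\psi_i$ the average of $h_1,\dots,h_i$. Round $i$ is therefore equivalent to fine-tuning the pre-trained model once, against the average of all optimistic estimates so far.

## 6 Conclusion

The analysis of SEIKO rests on two facts: a tilt of the pre-trained model is again a diffusion model, and the prescribed schedule follows the leader. Neither requires a formula for the drift. We do not rederive the auxiliary gradient formula for the drift in Uehara et al. (2024a), since the two theorems no longer depend on it.

## A Proofs

### A.1 Preliminary

We use Girsanov's theorem in its finite entropy form (Léonard, 2012, Theorems 2.1 and 2.3).

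**(G1)** Let $\mathbb Q'$ be a model with drift $f'$, and let $\mathbb Q$ be any path law with $\mathrm{KL}(\mathbb Q\|\mathbb Q')<\infty$. Then there are a measurable adapted process $u$ and an $(\mathcal F_t)$-Brownian motion $w$ under $\mathbb Q$ such that
$$
dx_t=\big(f'(t,x_t)+u_t\big)\,dt+\sigma(t)\,dw_t,\qquad\mathbb E_{\mathbb Q}\int_0^T\frac{\|u_t\|^2}{\sigma^2(t)}\,dt<\infty .
$$

**(G2)** Every model satisfies $D(\mathbb Q\|\mathbb P)=\mathrm{KL}(\mathbb Q\|\mathbb P)$. If this is finite for two models $\mathbb Q$ and $\mathbb Q'$, and $\mathbb Q'$ is equivalent to $\mathbb P$, then also $D(\mathbb Q\|\mathbb Q')=\mathrm{KL}(\mathbb Q\|\mathbb Q')$.

Statement (G2) is the usual identity between control cost and KL divergence, from which the original proof also starts. Appendix B checks it in this generality.

In (G1), $u_t$ may depend on the whole past. For a tilt it does not.

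**Lemma 1 (Tilts are models).** *If $\mathrm{KL}(\mathbb P_\psi\|\mathbb P)<\infty$, then $\mathbb P_\psi$ is the law of a model.*

*Proof.* Put $\mathbb Q=\mathbb P_\psi$, and take $u,w$ from (G1) with $\mathbb Q'=\mathbb P$. By Cauchy–Schwarz, $\mathbb E_{\mathbb Q}\int_0^T\|u_s\|\,ds<\infty$. For $t<t+\varepsilon\le T$, consider the $\mathbb Q$-integrable variable
$$
Y_\varepsilon:=\frac1\varepsilon\Big(x_{t+\varepsilon}-x_t-\int_t^{t+\varepsilon}f^{\rm pre}(s,x_s)\,ds\Big)
=\frac1\varepsilon\int_t^{t+\varepsilon}u_s\,ds+\frac1\varepsilon\int_t^{t+\varepsilon}\sigma\,dw .
$$
We compute $\mathbb E_{\mathbb Q}[Y_\varepsilon\mid\mathcal F_t]$ in two ways, by Bayes' rule and by dropping the Brownian term:
$$
\frac{\mathbb E_{\mathbb P}[Y_\varepsilon e^{\psi(x_T)}\mid\mathcal F_t]}{\mathbb E_{\mathbb P}[e^{\psi(x_T)}\mid\mathcal F_t]}
=\mathbb E_{\mathbb Q}\Big[\frac1\varepsilon\int_t^{t+\varepsilon}u_s\,ds\;\Big|\;\mathcal F_t\Big].
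$$
The left side is a function of $x_t$, because $\mathbb P$ is Markov and both $Y_\varepsilon$ and $\psi(x_T)$ depend only on $(x_s)_{s\ge t}$. For almost every $t$, the right side tends to $u_t$ in $L^1(\mathbb Q)$ as $\varepsilon\downarrow0$. This follows from Lebesgue's differentiation theorem for the integrable map $s\mapsto u_s\in L^1(\mathbb Q)$, since conditioning is an $L^1$ contraction. The functions of $x_t$ form a closed subspace of $L^1(\mathbb Q)$, so $u_t=\mathbb E_{\mathbb Q}[u_t\mid x_t]$ for almost every $t$.

Let $\bar u(t,x)$ be a jointly Borel version of $\mathbb E_{\mathbb Q}[u_t\mid x_t=x]$, obtained by conditioning $u$ on $(t,x_t)$ under $dt\otimes\mathbb Q$. Then $u_t=\bar u(t,x_t)$ almost everywhere. Hence $\mathbb Q$ is the law of a model with drift $f^{\rm pre}+\bar u$, started from the $\mathbb Q$-distribution of $x_0$. ∎

### A.2 Proof of Theorem 1

Assume that $\mathbb P^{(i-1)}=\mathbb P_{\psi_{i-1}}$, which holds for $i=1$. Let $\mathbb Q$ be a model with finite terms in (1), and put $\ell=\log(d\mathbb Q/d\mathbb P)$. For every tilt,
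$$
\log\frac{d\mathbb Q}{d\mathbb P_\psi}=\ell-\psi(x_T)+\log Z_\psi .
$$
Using (G2) and then (2), with constants $c,c'$ that do not depend on $\mathbb Q$,
$$
\begin{aligned}
\Phi_i(\mathbb Q)&=\mathbb E_{\mathbb Q}\big[h_i(x_T)-\alpha\ell-\beta_i\big(\ell-\psi_{i-1}(x_T)\big)\big]+c\\
&=-(\alpha+\beta_i)\,\mathbb E_{\mathbb Q}\big[\ell-\psi_i(x_T)\big]+c\\
&=-(\alpha+\beta_i)\,\mathrm{KL}(\mathbb Q\|\mathbb P_{\psi_i})+c' .
\end{aligned}
$$
By (3), Lemma 1 and (G2), $\mathbb P_{\psi_i}$ is itself a model with finite terms in (1). It is therefore the unique optimal law, which completes the induction.

The density of $\mathbb P_{\psi_i}$ depends only on $x_T$. So the conditional law given $x_T$ is that of $\mathbb P$, and $p^{(i)}\propto e^{\psi_i}p^{\rm pre}$. Exponentiating (2) gives (4) and its path version. The same three lines with $\ell=\log(dp/dp^{\rm pre})$ show that (5) equals $c'-(\alpha+\beta_i)\,\mathrm{KL}(p\|p^{(i)})$. ∎

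### A.3 Proof of Theorem 2

By a union bound, with probability at least $1-\delta K$,
$$
r\le h_i\le r+2\hat g^{(i)}\quad\text{on }\mathcal X_{\rm pre},\text{ for all }i\le K.\tag{6}
$$
On this event the $h_i$ are bounded on $\mathcal X_{\rm pre}$, so Theorem 1 applies. With $\beta_i=\alpha(i-1)$, recursion (2) gives $i\alpha\psi_i=h_1+\dots+h_i$.

Let $\hat J_i(p):=\mathbb E_p[h_i]-\alpha\,\mathrm{KL}(p\|p^{\rm pre})$ and $L_i:=\hat J_1+\dots+\hat J_i$, with $L_0=0$. Then
$$
L_i(p)=i\alpha\big(\mathbb E_p[\psi_i]-\mathrm{KL}(p\|p^{\rm pre})\big)=i\alpha\big(\log Z_{\psi_i}-\mathrm{KL}(p\|p^{(i)})\big),
$$
so $p^{(i)}$ maximizes $L_i$. Consequently,
$$
L_i(p^{(i)})=L_{i-1}(p^{(i)})+\hat J_i(p^{(i)})\le L_{i-1}(p^{(i-1)})+\hat J_i(p^{(i)}).\tag{7}
$$
We may assume $\mathrm{KL}(\pi\|p^{\rm pre})<\infty$, since otherwise $J_\alpha(\pi)=-\infty$. Then $\pi$, like each $p^{(i)}$, is concentrated on $\mathcal X_{\rm pre}$. Using in turn (6), the optimality of $p^{(K)}$, (7), and (6) again,
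$$
KJ_\alpha(\pi)\le L_K(\pi)\le L_K(p^{(K)})\le\sum_{i=1}^K\hat J_i(p^{(i)})\le\sum_{i=1}^K\Big(J_\alpha(p^{(i)})+2\,\mathbb E_{p^{(i)}}[\hat g^{(i)}]\Big).
$$
Dividing by $K$ proves the theorem. ∎

## B More Details on Girsanov's Theorem

Uehara et al. (2024a) use (G2) as a standard fact. We record the routine verification because we place no Novikov or Lipschitz condition on the models.

Statement (G1) is Theorem 2.1 of Léonard (2012). For a reference with a unique solution law, such as $\mathbb P$, his Theorem 2.3 adds that, $\mathbb Q$-almost surely,
$$
\log\frac{d\mathbb Q}{d\mathbb P}=\log\frac{d\nu}{d\nu^{\rm pre}}(x_0)+\int_0^T\frac{u_t}{\sigma^2}\cdot\big(dx_t-f^{\rm pre}\,dt\big)-\int_0^T\frac{\|u_t\|^2}{2\sigma^2}\,dt ,\tag{8}
$$
where $\nu$ is the initial distribution of $\mathbb Q$. If $\mathbb Q$ is a model with drift $f$, then $u_t=(f-f^{\rm pre})(t,x_t)$ almost everywhere, by uniqueness of the semimartingale decomposition.

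**Models with finite divergence.** Let $\mathbb Q$ and $\mathbb Q'$ be models with finite divergence from $\mathbb P$, and let $\mathbb Q'$ be equivalent to $\mathbb P$. The case $\mathbb Q'=\mathbb P$ is included. Formula (8) for $\mathbb Q'$ then holds $\mathbb Q$-almost surely. Subtracting it from (8) for $\mathbb Q$ gives
$$
\log\frac{d\mathbb Q}{d\mathbb Q'}=\log\frac{d\nu}{d\nu'}(x_0)+\int_0^T\frac{f-f'}{\sigma}\cdot dw_t+\int_0^T\frac{\|f-f'\|^2}{2\sigma^2}\,dt ,
$$
where $w$ is the Brownian motion under $\mathbb Q$. If the last term has finite mean, the stochastic integral has mean zero, so $\mathrm{KL}(\mathbb Q\|\mathbb Q')=D(\mathbb Q\|\mathbb Q')$. Otherwise both quantities are infinite, by (G1).

**Finite cost implies finite divergence.** This is the usual localization argument (compare Lacker, 2021, Lemma 4.4). Suppose $D(\mathbb Q\|\mathbb P)<\infty$. Let $\tau_n$ be the first time that $\int_0^t\|f-f^{\rm pre}\|^2\sigma^{-2}\,ds$ reaches $n$, or $T$ if it never does. Let $\mathbb Q_n$ follow $\mathbb Q$ until $\tau_n$ and the pre-trained dynamics afterwards. The stopped drift correction satisfies Novikov's condition, so Girsanov's theorem and uniqueness in law give
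$$
\mathrm{KL}(\mathbb Q_n\|\mathbb P)=\mathrm{KL}(\nu\|\nu^{\rm pre})+\mathbb E_{\mathbb Q}\int_0^{\tau_n}\frac{\|f-f^{\rm pre}\|^2}{2\sigma^2}\,dt\le D(\mathbb Q\|\mathbb P).
$$
Since $\mathbb Q(\tau_n<T)\to0$, we have $\mathbb Q_n\to\mathbb Q$ in total variation. Lower semicontinuity gives $\mathrm{KL}(\mathbb Q\|\mathbb P)<\infty$, and the previous paragraph completes (G2).

Finally, the drift and initial distribution in Lemma 1 determine the law unambiguously. Any solution law $\mathbb Q$ of finite cost with the same drift and initial distribution has $\mathrm{KL}(\mathbb Q\|\mathbb P_\psi)=D(\mathbb Q\|\mathbb P_\psi)=0$.
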